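# Optimal kernels for testing conditional mean independence with functional data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data; Conditional mean dependence; Kernel choice; Minimax testing; Log-concave measures

## Abstract

The distance, Laplace and Gaussian kernels all give consistent tests of conditional mean independence, and their local asymptotic rates coincide. We rank them by the smallest Hölder departure that they detect uniformly when the predictor is infinite-dimensional. The law of the predictor is unknown and comparable to a log-concave measure whose covariance eigenvalues decay between polynomially and exponentially. For vector responses, and for functional responses with Gaussian predictors, we determine the minimax separation rate and the best rate available to a fixed kernel. The functional martingale difference divergence test and the Laplace kernel test with the median heuristic attain the second rate, and a maximum over Laplace bandwidths attains the first. Under polynomial eigenvalue decay the two rates agree, so these two existing tests are minimax optimal without any tuning. The Gaussian kernel test is not. For Brownian motion and a scalar Lipschitz regression function, the optimal rate is $(\log n)^{-3/2}$, while the Gaussian kernel misses alternatives of size $(\log n)^{-1/2}$. For functional responses and general log-concave predictors we obtain a possibly slower guarantee, which is sharp for these kernels up to an iterated logarithm.

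## 1. Introduction

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, and consider testing

$$H_0:\ E(Y|X)=E(Y)\ \text{almost surely}\tag{1}$$

from $n$ independent observations. The question is whether $X$ helps to predict the mean of $Y$ at all, so a useful test has to cope with relationships of unknown shape.

Shao and Zhang (2014) introduced the martingale difference divergence for this problem, and Lee et al. (2020) gave its functional version (FMDD). Lai et al. (2021) placed FMDD in a family of kernel-based conditional mean dependence measures (KCMD), where it corresponds to the distance kernel. In their simulations the Gaussian and Laplace kernels did better than FMDD on nonlinear relationships, and they proposed a rule of thumb for selecting a kernel. Their limit theory gives the same rate for all these tests: each is consistent and detects departures of order $n^{-1/2}$ in a fixed direction. To learn which kernel is better at detecting nonlinear dependence, one has to let the direction vary.

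For Euclidean predictors, minimax theory does this (Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2002). In the related goodness-of-fit, two-sample and independence problems, a fixed kernel is suboptimal, and shrinking the bandwidth or regularizing restores optimality (Balasubramanian et al., 2021; Albert et al., 2022; Li and Yuan, 2024; Hagrass and Sriperumbudur, 2026). For functional predictors, optimal tests are known within the linear model (Hilgert et al., 2013; Lei, 2014), and omnibus smoothing tests were developed by Delsol et al. (2011) and Patilea et al. (2016).

More is known about estimation. The classical functional rates are governed by small-ball probabilities or entropy (Ferraty and Vieu, 2006; Mas, 2012; Meister, 2016). Adcock et al. (2025) and Liu (2026) study minimax estimation of Lipschitz operators under product measures, and Bizeul and Klartag (2025) study Lipschitz regression under log-concave laws on $\mathbb R^d$. We know of no earlier determination of the nonparametric separation rate for (1) with such functional predictors, or of the rate achieved by FMDD or KCMD.

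We obtain these rates in terms of a function $\rho(N)$ computed from the covariance eigenvalues of the predictor. The first three findings below hold for finite-dimensional responses under log-concave designs, and for functional responses under Gaussian designs.

First, FMDD and the Laplace KCMD test, exactly as they are used in practice, have separation rate $\rho(n)$. No fixed bounded characteristic kernel does better.

Second, the minimax rate is $\rho(n^2)$. A maximum of Laplace KCMD statistics attains it without knowledge of the design or the smoothness. For polynomially decaying eigenvalues $\rho(n)\asymp\rho(n^2)$, so a fixed kernel is already optimal, in contrast with the Euclidean case.

Third, the Gaussian KCMD test with a fixed or median bandwidth is suboptimal for every Gaussian design that we consider.

Fourth, for functional responses the rate of the distance and Laplace tests depends on the tails of the predictor as well as on its covariance. For polynomially decaying eigenvalues, we identify the worst case over log-concave designs up to an iterated logarithm.

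The main step is a lower bound on the population KCMD in terms of the $L^2$ norm of the regression function. It starts from the log-convexity along the heat flow proved by Klartag and Putterman (2023). That result has recently been used to approximate Lipschitz functions by polynomials under strongly log-concave laws, as announced by Bizeul and Klartag; see arXiv:2612.44755. The heat flow involves the unknown design, whereas KCMD uses a prescribed kernel, and a direct comparison of the two loses a factor exponential in the ambient dimension. Our new tool, Lemma A.2, makes the comparison independently of that dimension.

Section 2 gives the framework and the population inequality. Section 3 treats the tests and the choice of kernel. Section 4 works out examples, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2. The size of kernel-based conditional mean dependence

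### 2.1. Notations and conditions

Write $\mu=E(Y)$, $f(x)=E(Y|X=x)-\mu$ and $q=\dim\mathcal Y\le\infty$. For a positive definite kernel $k$ and an independent copy $X'$ of $X$,

$$\mathrm{KCMD}(Y,X)=E\{k(X,X')\langle f(X),f(X')\rangle\}.$$

The distance kernel $\|x\|+\|x'\|-\|x-x'\|$ gives FMDD. The Gaussian kernel is $\exp(-\|x-x'\|^2/\sigma)$. For the Laplace kernel $k_\sigma(x,x')=\exp(-\|x-x'\|/\sigma)$ we write $\mathrm{KCMD}_\sigma$, and we put $\kappa_\sigma^2=Ek_\sigma^2(X,X')$.

A probability measure on $\mathcal X$ is log-concave if all its finite-dimensional continuous linear images are log-concave. We assume the following for some $A\ge2$.

**(C1)** The law $P_X$ has a density $h$ with $A^{-1}\le h\le A$ with respect to a log-concave probability measure $\nu$.

**(C2)** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance operator of $\nu$ satisfy $\lambda_1\le A$, $\lambda_j\ge A^{-j}$ and $\sum_{i\ge j}\lambda_i\le Aj\lambda_j$ for all $j$.

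The principal component scores may be dependent, and $h$ need not be continuous. Condition (C2) covers $\lambda_j\asymp j^{-\beta}$ with $\beta>1$ and $\lambda_j\asymp\exp(-cj^b)$ with $0<b\le1$. We translate $\nu$ to have mean zero, and write $x_j$ for coordinates in its eigenbasis.

Fix $0<\gamma\le1$. Let $\mathcal P(r)$ be the set of laws of $(X,Y)$ with marginal $P_X$ such that

$$E\{\|Y-E(Y|X)\|^2\mid X\}\le1,\qquad \|f(x)-f(x')\|\le\|x-x'\|^\gamma,\qquad E\|f(X)\|^2\ge r^2.$$

Let $\mathcal P_0$ consist of the laws with marginal $P_X$ that satisfy the first inequality and have $f=0$. Unless a specific design is under discussion, the positive constants $c,C$ depend only on $A$, $\gamma$ and, when it is finite, $q$.

For $s>0$ put

$$m(s)=\#\{j:\lambda_j>s\},\qquad \mathcal N(s)=\prod_{j\le m(s)}(\lambda_j/s)^{1/2}.$$

For $N>1$ let $s_N$ solve $\mathcal N(s_N)=N$, and put $m_N=m(s_N)$. Thus $s_N$ is the reverse water-filling level of rate-distortion theory at rate $\log N$.

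**Definition 1** *(Separation scales).* Set

$$\rho(N)=\begin{cases}(s_N/m_N)^{\gamma/2},&q<\infty,\\ s_N^{\gamma/2},&q=\infty,\end{cases}$$

and $\bar\rho(N)=\Delta(s_N)^{\gamma/2}$, where

$$\Delta(s)=\begin{cases}s/m(s),&q<\infty,\\ s,&q=\infty\text{ and }\nu\text{ is Gaussian},\\ \sum_j\min\{\lambda_j,s/m(s)\},&\text{otherwise.}\end{cases}$$

Lower bounds will be stated with $\rho$ and upper bounds with $\bar\rho$. The two are equal if $q<\infty$ or $\nu$ is Gaussian. They are of the same order for every $q$ and $\nu$ if $\lambda_j\asymp\exp(-cj^b)$, because then $m(s/m(s))\asymp m(s)$.

### 2.2. A lower bound for the dependence measure

The representation of radial kernels as Gaussian mixtures (Schoenberg, 1938) links the Laplace and distance kernels.

**Proposition 1.** *The quantity $\sigma\,\mathrm{KCMD}_\sigma$ is nondecreasing in $\sigma$ and tends to $\mathrm{FMDD}$ as $\sigma\to\infty$.*

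KCMD with a characteristic kernel vanishes only under $H_0$. The next theorem makes this quantitative.

**Theorem 1.** *Suppose that (C1) and (C2) hold. There are $c,C>0$ such that, for every $N\ge C$ and every law in $\mathcal P(C\bar\rho(N))$, some $\sigma\in\{2^{-j}:j\ge0\}$ with $N^{-1/2}\le\sigma\le(\log N)^{-c}$ satisfies*

$$\sigma\,\mathrm{KCMD}_\sigma\ \ge\ e^{c\sqrt{\log N}}\max\Big\{\frac1N,\frac{\kappa_\sigma}{\sqrt N}\Big\}.\tag{2}$$

*In particular, $\mathrm{FMDD}\ge e^{c\sqrt{\log N}}/N$.*

With $N=n$, inequality (2) exceeds the noise level $1/n$ of a fixed kernel. With $N=n^2$, it exceeds the noise level $\kappa_\sigma/n$ of a kernel with a small bandwidth.

## 3. Tests of conditional mean independence

### 3.1. Wild bootstrap tests

For a symmetric array $(a_{ij})_{i\ne j}$ with $n\ge4$, the $\mathcal U$-centered array is $a_{ij}-a_{i\cdot}-a_{j\cdot}+a_{\cdot\cdot}$, where

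$$a_{i\cdot}=\frac{1}{n-2}\sum_{j\ne i}a_{ij},\qquad a_{\cdot\cdot}=\frac1{(n-1)(n-2)}\sum_{i\ne j}a_{ij}.$$

This operation is the orthogonal projection onto the arrays with zero row sums, and it annihilates arrays of the form $b_i+b_j$ (Székely and Rizzo, 2014). Let $C_{ij}$ and $D_{ij}$ be the $\mathcal U$-centered versions of $c_{ij}=k(X_i,X_j)$ and $\langle Y_i,Y_j\rangle$. Put

$$S_n=\frac1{n-3}\sum_{i\ne j}C_{ij}D_{ij},\qquad S_n^*=\frac1{n-3}\sum_{i\ne j}\zeta_iC_{ij}D_{ij}\zeta_j,$$

where the $\zeta_i$ are i.i.d. multipliers with mean zero, variance one and finite fourth moment. The wild bootstrap test rejects when $S_n$ exceeds the conditional $(1-\alpha)$th quantile of $S_n^*$.

Under $H_0$, $S_n$ and, conditionally, $S_n^*$ converge to the same weighted sum of centered chi-squared variables. Lai et al. (2021, Theorems 2 and 5) prove this for bounded characteristic kernels and nondegenerate $Y$ with $E\|Y\|^4<\infty$. Lee et al. (2020) prove it for the distance kernel under further moment conditions, which hold when $X$ and $Y$ have all moments.

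Call a bandwidth $\hat\sigma=\hat\sigma(X_1,\ldots,X_n)$ *stable* if it converges in probability to some $\sigma_0\in(0,\infty)$. Fixed bandwidths are stable. So is the median heuristic under (C1) and (C2), since $\|X-X'\|$ has connected support and no atom at zero. For the Laplace and Gaussian kernels, replacing $\sigma_0$ by $\hat\sigma$ changes the kernel uniformly by $o_p(1)$. Computing conditional variances shows that the null limits on $\mathcal P_0$ are then unchanged.

**Theorem 2.** *Suppose that (C1) and (C2) hold. Consider the wild bootstrap test with the distance kernel, or with the Laplace kernel and a stable bandwidth. Its power tends to one uniformly over $\mathcal P(C\bar\rho(n))$.*

### 3.2. Optimal separation rates

**Theorem 3.** *Suppose that (C1) and (C2) hold. There is $c>0$ for which the following statements hold.*

(i) *If a sequence of tests has asymptotic level at most $\alpha$ uniformly over $\mathcal P_0$, then its infimum power over $\mathcal P(c\rho(n^2))$ has upper limit at most $\alpha$. The tests may depend on $P_X$ and $\gamma$.*

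(ii) *For every fixed bounded characteristic kernel, and for the distance kernel, the power of the wild bootstrap test tends to $\alpha$ along some sequence of laws in $\mathcal P(c\rho(n))$.*

To attain the bound in (i), we standardize the Laplace statistic and scan over bandwidths, in the manner of Horowitz and Spokoiny (2001). With $C_{ij}$ computed from $k_\sigma$, and $0/0=0$, let

$$T_\sigma=\frac{\sum_{i\ne j}C_{ij}D_{ij}}{(2\sum_{i\ne j}C_{ij}^2)^{1/2}},\qquad J=\lfloor\log_2n\rfloor+1.$$

The multiscale test rejects when $\max_{0\le j<J}T_{2^{-j}}>\tau_n$.

**Theorem 4.** *For every design and every $n\ge4$, the multiscale test has level at most $J/\tau_n^2$ on $\mathcal P_0$. If (C1) and (C2) hold and $\tau_n=O(\log n)$, its power tends to one uniformly over $\mathcal P(C\bar\rho(n^2))$.*

The choice $\tau_n=(J/\alpha)^{1/2}$ gives level $\alpha$ in finite samples. With $\tau_n=\log n$, the level tends to zero under any finite, unknown bound on the conditional variance.

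**Corollary 1.** *Suppose that (C1) and (C2) hold and $\bar\rho\asymp\rho$. Then the minimax separation rate for (1) is $\rho(n^2)$. The best rate of a fixed kernel as in Theorem 3(ii) is $\rho(n)$, and the distance and Laplace kernels attain it. These two kernels are minimax rate optimal if and only if $\rho(n)\asymp\rho(n^2)$, which holds when $\lambda_j\asymp j^{-\beta}$.*

### 3.3. The choice of kernel

The Laplace kernel is a mixture of Gaussian kernels that puts polynomial weight on small bandwidths. A single Gaussian kernel lacks those components.

**Theorem 5.** *Suppose that $X$ is a nondegenerate Gaussian element. Consider the wild bootstrap test with the Gaussian kernel and a stable bandwidth. For some $c>0$, its power tends to $\alpha$ along a sequence of laws in $\mathcal P(c(\log n)^{-\gamma/2})$.*

**Remark 1.** Under (C2), Lemma A.1(i) gives $m(s)\le Cs^{-A/(A+1)}$. Since $2\log\mathcal N(s)=\int_s^\infty m(r)\,dr/r$, we have $s_n\le C(\log n)^{-1-1/A}$. Hence $\rho(n)=o\{(\log n)^{-\gamma/2}\}$. The distance and Laplace tests therefore have power tending to one against the alternatives of Theorem 5.

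For functional responses, the gap between $\bar\rho$ and $\rho$ reflects a real limitation of the distance and Laplace kernels.

**Theorem 6.** *Suppose that $q=\infty$ and that the coordinates of $X$ are $j^{-\beta/2}\xi_j$, where $\beta>1$ and the $\xi_j$ are independent with density $e^{-|x|}/2$. For some $c>0$, the power of both tests in Theorem 2 tends to $\alpha$ along a sequence of laws in $\mathcal P(c\bar\rho(n)/(\log\log n)^\gamma)$.*

## 4. Examples

**Example 1.** Let $\lambda_j\asymp j^{-\beta}$. Then $m_N\asymp\log N$ and $s_N\asymp(\log N)^{-\beta}$, and $\sum_j\min(\lambda_j,r)\asymp r^{1-1/\beta}$ for small $r$. Table 1 lists the resulting rates.

**Table 1.** The exponent $e$ in the separation rate $(\log n)^{-\gamma e/2}$. Larger values are better.

| | $q<\infty$ | $q=\infty$, Gaussian $\nu$ | $q=\infty$, worst log-concave $\nu$ |
|---|---|---|---|
| Minimax | $\beta+1$ | $\beta$ | between $\beta-1/\beta$ and $\beta$ |
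| Distance or Laplace kernel | $\beta+1$ | $\beta$ | $\beta-1/\beta$, up to a $\log\log n$ factor in the rate |
| Gaussian kernel, Gaussian $X$ | at most $1$ | at most $1$ | – |

Brownian motion and the Brownian bridge have $\beta=2$. For a scalar response, FMDD detects every Lipschitz alternative of size $\epsilon$ from $\exp(C\epsilon^{-2/3})$ observations, and no test improves the exponent $2/3$. The Gaussian kernel needs at least $\exp(c\epsilon^{-2})$ observations. Local averaging over balls of probability $1/n$ would suggest only $e=\beta-1$.

**Example 2.** Let $\lambda_j\asymp e^{-j}$ and $q=\infty$. For every design satisfying (C1), the distance and Laplace tests have rate $\exp(-\gamma\sqrt{\log n})$. The multiscale test attains the faster minimax rate $\exp(-\gamma\sqrt{2\log n})$. For $q<\infty$, both rates gain a factor $(\log n)^{-\gamma/4}$.

## 5. Discussion

For functional predictors, the distance and Laplace kernels have the same uniform guarantees, and the Gaussian kernel can be much worse than either. This does not conflict with the simulations of Lai et al. (2021), which concern particular smooth alternatives with $n\le100$. Our results are about worst-case rates, and the constants have not been optimized.

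Three questions remain. (i) For functional responses and non-Gaussian log-concave designs with polynomial eigenvalue decay, we have not determined the minimax rate. Theorem 6 shows only that the guarantee for the two bootstrap tests is essentially sharp. (ii) Smoothness above one and eigenvalues that decay faster than exponentially are not covered. (iii) The threshold in Theorem 4 is conservative, and a bootstrap calibration of the maximum would be useful in practice.

## Appendix A

We use the following known results.

**(F1)** (Klartag and Putterman, 2023, Theorem 2.4.) Let $X$ have a log-concave density on $\mathbb R^p$, let $\xi$ be an independent standard normal vector, and put $Q_rg=E\{g(X)\mid X+\sqrt r\xi\}$. Then $r\mapsto E\|Q_rg\|^2$ is log-convex on $[0,\infty)$. The theorem is stated for scalar $g$ in the Sobolev space $H^1$. It extends to $L^2$ by density, since $Q_r$ is a contraction, and to Hilbert-valued $g$, since sums of log-convex functions are log-convex. The function is also nonincreasing, by Jensen's inequality.

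**(F2)** (Klartag and Lehec, 2025.) A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$, with $C$ absolute. Under (C1), the first $d$ coordinates of $X$ therefore have density at most $AC^d\prod_{j\le d}\lambda_j^{-1/2}$.

**(F3)** (Borell, 1974.) If $Z$ is log-concave, then $\mathrm{pr}\{\|Z\|>Cy(E\|Z\|^2)^{1/2}\}\le e^{-y}$ for $y\ge1$.

**(F4)** (Bakry et al., 2014.) If a density is a log-concave function times $e^{-\|x\|^2/(2r)}$, then every real $1$-Lipschitz function differs from its mean by at most $C\sqrt r$ in $L^6$.

**(F5)** For $r>0$, a map between Hilbert spaces that is $\gamma$-Hölder with constant one is uniformly within $2r^{\gamma/2}$ of an $r^{(\gamma-1)/2}$-Lipschitz map. To see this, restrict it to a maximal $\sqrt r$-separated set and apply Kirszbraun's extension theorem.

Since $Ef(X)=0$, every law in $\mathcal P(r)$ satisfies $\|f(x)\|\le C(1+\|x\|)$. By (F3), each fixed moment of $f$ under $\nu$ or $P_X$ is uniformly bounded.

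**Proof of Proposition 1.** For $d\ge0$,

$$\sigma e^{-d/\sigma}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-ud^2/2}\,u^{-3/2}e^{-1/(2\sigma^2u)}\,du.\tag{A.1}$$

Gaussian kernels are positive definite and the mixing weight increases with $\sigma$, which gives monotonicity. The limit follows by dominated convergence from $Ef(X)=0$ and $\sigma(e^{-d/\sigma}-1)\to-d$. $\square$

**Lemma A.1.** *Suppose that (C2) holds and $m=m(s)\ge1$. Then*

(i) *$s\ge A^{-m-1}$, $\ ms\le Cm^{-1/A}$ and $\sum_{j>m}\lambda_j\le2Ams$;*

(ii) *$\sum_j\lambda_j\log(1+s/\lambda_j)\le Cms$;*

(iii) *for $B\ge1$ and $m'=m(Bs)$, we have $m\le CB(m'+1)$ and $\mathcal N(Bs)\le B^{-m'/2}\mathcal N(s)$;*

(iv) *$\log\mathcal N(s)\le Cm^2$.*

**Proof.** Let $R_j=\sum_{i\ge j}\lambda_i$. Then $R_{j+1}\le\{1-1/(Aj)\}R_j$, so $R_l\le(j/l)^{1/A}R_j$ for $l\ge j$. Part (i) follows from this, from $\lambda_{m+1}\le s<\lambda_m$, and from $m\lambda_m\le2R_{\lceil m/2\rceil}$. Part (iv) follows from (i) and $\lambda_1\le A$.

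In (ii), each term with $j\le m$ is at most $s$. For the others use $\log(1+y)\le y^\theta/\theta$ with $\theta=1/(4A)$. By Hölder's inequality, the block $2^i(m+1)\le j<2^{i+1}(m+1)$ contributes at most $C(2^ims)^\theta(2^{-i/A}ms)^{1-\theta}$. These bounds sum to at most $Cms$.

For (iii), note that $(m-m')s\le R_{m'+1}\le A(m'+1)Bs$. The last inequality in (iii) is immediate from the definition of $\mathcal N$. $\square$

The next lemma compares the heat flow with Gaussian kernels. Write $x=(u,v)\in\mathbb R^m\times\mathbb R^{p-m}$, and let $\varphi_t$ denote the $N(0,tI)$ density in the relevant dimension. For $t>0$ and an integer $K\ge0$, define the cutoff

$$w(x)=\mathrm{pr}\{\mathrm{Poisson}(10\|v\|^2/t)\le K\}.\tag{A.2}$$

The function $a\mapsto\mathrm{pr}\{\mathrm{Poisson}(a)\le K\}$ is the survival function of a gamma law with shape $K+1$. It is thus decreasing and log-concave, and so $w$ is log-concave.

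**Lemma A.2.** *Let $\nu$ be a log-concave probability measure on $\mathbb R^p$ with covariance $\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$. Let $1\le m<p$ and $g\in L^2(\nu;\mathcal Y)$, and put*

$$G(z)=\iint\langle g(x),g(x')\rangle e^{-z\|x-x'\|^2/(2t)}\,d\nu(x)\,d\nu(x').$$

*There is an absolute constant $C$ such that, for every $\ell\ge1$,*

$$\int_{\mathbb R^p}\|(gw\nu)*\varphi_t\|\ \le\ e^{-\ell}\|g\|_2+e^{C(m+K+\ell)}\Big\{\prod_{j\le m}\Big(1+\frac{\lambda_j}t\Big)^{1/2}\int_{19}^{21}G(z)\,dz\Big\}^{1/2}.$$

**Proof.** By scaling, take $t=1$. Let $Z$ be standard normal in $\mathbb R^{p-m}$, and for $y\in\mathbb R^m$ set

$$\Phi_x(y,Z)=\varphi_1(y-u)e^{\langle Z,v\rangle-\|v\|^2/2},\qquad F=\int g(x)w(x)\Phi_x\,d\nu(x).$$

The left side of the claim is $\int E\|F(y,Z)\|\,dy$. Below, $\|\cdot\|_{\mathcal L}$ is the $L^2$ norm for Lebesgue measure in $y$ and the law of $Z$.

*Step 1: reduction to $L^2$.* Let $p_1(y)=\int\varphi_1(y-u)\,d\nu(x)$. This is a log-concave density; let $M=p_1(y_0)$ be its maximum. The normal law maximizes entropy for a given covariance, so

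$$M\ge(2\pi e)^{-m/2}\prod_{j\le m}(1+\lambda_j)^{-1/2}.\tag{A.3}$$

Integrating $p_1\{(y+y_0)/2\}\ge\{Mp_1(y)\}^{1/2}$ gives $\int p_1^{1/2}\le2^mM^{-1/2}$. Hence the set $\{p_1<\epsilon M\}$ has $p_1$-probability at most $2^m\sqrt\epsilon$. Its complement has volume at most $(\epsilon M)^{-1}$. The Cauchy–Schwarz inequality on each of the two sets yields

$$\int E\|F(y,Z)\|\,dy\le(2^m\sqrt\epsilon)^{1/2}\|g\|_2+(\epsilon M)^{-1/2}\|F\|_{\mathcal L}.\tag{A.4}$$

*Step 2: an analytic family.* We have $\langle\Phi_x,\Phi_{x'}\rangle_{\mathcal L}=\varphi_2(u-u')e^{\langle v,v'\rangle}$. Therefore

$$\Psi(z)=\int g(x)e^{-z\|v\|^2/2}\Phi_x\,d\nu(x)$$

is analytic on $\operatorname{Re}z>1$, with values in the complexified space. On this half-plane,

$$\|\Psi(z)\|_{\mathcal L}^2\le\iint\|g(x)\|\|g(x')\|\varphi_2(u-u')\,d\nu\,d\nu\le M\|g\|_2^2,\tag{A.5}$$

because $\int\varphi_2(u-u')\,d\nu(x')=(p_1*\varphi_1)(u)\le M$.

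Write $k\preceq k'$ if $k'-k$ is a positive definite kernel, and let $z\in[19,21]$. The exponential series gives

$$e^{\langle v,v'\rangle-z(\|v\|^2+\|v'\|^2)/2}\preceq e^{-z\|v-v'\|^2/2}.$$

Comparing Fourier transforms gives $\varphi_2(u-u')\preceq\{z/(2\pi)\}^{m/2}e^{-z\|u-u'\|^2/2}$. By the Schur product theorem,

$$\|\Psi(z)\|_{\mathcal L}^2\le2^mG(z),\qquad19\le z\le21.\tag{A.6}$$

*Step 3: recovering the cutoff.* Expand $\Psi(20+\eta)=\sum_ja_j\eta^j$. Cauchy's estimate and (A.5) give $\|a_j\|_{\mathcal L}\le19^{-j}\sqrt M\|g\|_2$. By (A.2),

$$F=\sum_{j\le K}(-20)^ja_j.$$

The three-term recurrence shows that the absolute coefficients of the $i$th Legendre polynomial sum to at most $3^i$. Expanding in these polynomials, the coefficient norms of a Hilbert-valued polynomial $P$ of degree at most $L$ sum to at most

$$\Big\{\sum_{i\le L}(2i+1)9^i\Big\}^{1/2}\Big(\frac12\int_{-1}^1\|P\|^2\Big)^{1/2}\le6^L\Big(\frac12\int_{-1}^1\|P\|^2\Big)^{1/2}.$$

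Apply this to $P(\eta)=\sum_{j\le L}a_j\eta^j$ with $L\ge K$. On $[-1,1]$ it differs from $\Psi(20+\eta)$ by at most $19^{-L}\sqrt M\|g\|_2$. Using (A.6) and $6/19<1/e$, we obtain

$$\|F\|_{\mathcal L}\le20^K\Big\{6^L\Big(2^m\int_{19}^{21}G\Big)^{1/2}+e^{-L}\sqrt M\|g\|_2\Big\}.$$

Choose $\epsilon$ so that $(2^m\sqrt\epsilon)^{1/2}=e^{-\ell}/2$. Then choose $L$ with $K\le L\le C(m+K+\ell)$ so that $\epsilon^{-1/2}20^Ke^{-L}\le e^{-\ell}/2$. Substituting in (A.4) and using (A.3) proves the lemma. $\square$

**Proof of Theorem 1.** Let $s$ be small and $m=m(s)$. Suppose that $E\|f(X)\|^2\ge4AC_0^2\Delta(s)^\gamma$, where $C_0\ge1$ is a large constant chosen below. We first show that some $t\in[s,Cm^2s]$ satisfies

$$\int_{19}^{21}E\{\langle f(X),f(X')\rangle e^{-z\|X-X'\|^2/(2t)}\}\,dz\ge\frac{e^{-Cm}}{\mathcal N(t)}.\tag{A.7}$$

*Step 1: reduction to finite dimension.* Put $g=hf$. For $p>m$, replace $\nu$ by its marginal on the first $p$ coordinates, $f$ by its restriction to their span, and $h$ by its conditional expectation under $\nu$ given those coordinates. The Hölder condition, the growth bound on $f$ and the bounds on $h$ are preserved. As $p\to\infty$, the new $f$ and $g$ converge to the original ones in $L^2(\nu)$, so the left side of (A.7) converges for each $t$.

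Our choice of $t$ will lie in a finite set that does not depend on $p$. It therefore suffices to work on $\mathbb R^p$ with constants independent of $p$. There we may assume

$$r_0:=\|f\|_{L^2(\nu)}\ge C_0\Delta(s)^{\gamma/2}\ge e^{-Cm},\qquad\|g\|_{L^4(\nu)}\le C,$$

where the exponential bound comes from $\Delta(s)\ge s/m$ and Lemma A.1(i).

We will find $t$ and $K\le Cm$ such that

$$\int\|(gw\nu)*\varphi_t\|\ge e^{-Cm}.\tag{A.8}$$

Lemma A.2, with $\ell$ a large multiple of $m$, then gives (A.7), because $\prod_{j\le m}(1+\lambda_j/t)^{1/2}\le2^{m/2}\mathcal N(t)$.

*Step 2: proof of (A.8) when $q<\infty$, or when $\nu$ is not Gaussian.* We have

$$\|f\|^2\le r_0^2/4+\sum_{i\ge0}4^ir_0^2\,\mathbf 1(\|f\|\ge2^{i-1}r_0).$$

So there is $i\ge0$ for which $a=2^{i-1}r_0$ satisfies $\nu(\|f\|\ge a)\ge8^{-i}/4$. Markov's inequality for the fourth moment gives $2^i\le Cr_0^{-4}$, and hence $i\le Cm$.

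Take $t=(i+1)^2s$. By (F3) and Lemma A.1(i), $10\|v\|^2/t\le Cm$ outside a set of $\nu$-measure at most $8^{-i}/16$. Since $\mathrm{pr}\{\mathrm{Poisson}(y)>K\}\le e^{2y-K}$ and $i\le Cm$, some $K\le Cm$ gives $\int(1-w)\,d\nu\le8^{-i}/8$. The probability measure $\nu'$ proportional to $w\nu$ is then log-concave, and

$$\nu'\le2\nu,\qquad\nu'(\|f\|\ge a)\ge8^{-i}/8.$$

For the rest of this step, $X$ has law $\nu'$, and $Q_r$ and all norms refer to this law. Take $r=2^is/m$ and $W=X+\sqrt r\xi$. We claim that

$$\|f(X)-Q_rf\|_6\le C2^{i/2}\Delta(s)^{\gamma/2}.\tag{A.9}$$

If $q<\infty$, apply (F4) and (F5) to each coordinate of $f$ under the conditional law of $X$ given $W$. This gives the bound $Cr^{\gamma/2}$.

If $q=\infty$, let $\Pi$ be the projection onto the coordinates with $\lambda_j>r$. Conditional expectation is a contraction, so the left side of (A.9) is at most $2\|f(X)-f(\Pi W)\|_6$. By the Hölder condition, $\nu'\le2\nu$ and (F3), this is at most $C\{\sum_j\min(\lambda_j,r)\}^{\gamma/2}$. In both cases (A.9) follows.

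Next, $Q_rg-(Q_rh)(Q_rf)=E[h(X)\{f(X)-Q_rf\}\mid W]$. Its $L^6$ norm is at most $A$ times the bound in (A.9). We have $\|Q_rg\|\ge a/(4A)$ whenever

$$\|f(X)\|\ge a,\qquad\|f(X)-Q_rf\|\le a/2,\qquad\|Q_rg-(Q_rh)(Q_rf)\|\le a/(4A).$$

By Markov's inequality, each of the last two conditions fails with probability at most $CC_0^{-6}8^{-i}$. For large $C_0$, all three hold with probability at least $8^{-i}/16$. Consequently

$$\|g\|_2^2\ge\|Q_rg\|_2^2\ge c2^{-i}r_0^2\ge c'2^{-i}\|g\|_2^2.$$

By (F1),

$$\|Q_tg\|_2^2\ge\|g\|_2^2\,(c'2^{-i})^{\max(1,t/r)}\ge e^{-Cm}.$$

Here we used $i\le Cm$, $t/r=(i+1)^22^{-i}m$, and the boundedness of $(i+1)^32^{-i}$. Hölder's inequality gives $\|Q_tg\|_2^3\le\|Q_tg\|_1\|g\|_4^2$, so $\|Q_tg\|_1\ge e^{-Cm}$. The left side of (A.8) equals $\|Q_tg\|_1\int w\,d\nu$, which proves (A.8).

*Step 3: proof of (A.8) when $q=\infty$ and $\nu$ is Gaussian.* Take $t=s$, and let $Q_s$ and all norms refer to $\nu$. We use a weighted Hermite expansion, as in Adcock et al. (2024). The normalized Hermite products $H_l$, $l\in\{0,1,\ldots\}^p$, have orthogonal images under $Q_s$, with

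$$\|Q_sH_l\|_2^2=e^{-b(l)},\qquad b(l)=\sum_jl_j\log(1+s/\lambda_j).$$

Let $f_1$ be the approximation of $f$ given by (F5) with $r=s$. By Lemma A.1(ii), its Hermite coefficients satisfy

$$\sum_lb(l)\|\hat f_1(l)\|^2=\sum_j\lambda_j\log(1+s/\lambda_j)\|\partial_jf_1\|_2^2\le Cms^\gamma.$$

Let $\Pi$ now be the projection onto the Hermite terms with $b(l)\le m$. Then $\|f-\Pi f\|_2\le Cs^{\gamma/2}$, and so

$$r_0^2/A\le\langle f,g\rangle\le r_0\|\Pi g\|_2+CAs^{\gamma/2}r_0.$$

For large $C_0$ this gives $\|Q_sg\|_2\ge e^{-m/2}\|\Pi g\|_2\ge e^{-m/2}r_0/(2A)$. As in Step 2, $\int\|(g\nu)*\varphi_s\|\ge e^{-C_1m}$ for a constant $C_1$.

The Poisson generating function and Lemma A.1(i) give

$$\int(1-w)\,d\nu\le(41/40)^{-K}\int e^{\|v\|^2/(4s)}\,d\nu=(41/40)^{-K}\prod_{m<j\le p}\Big(1-\frac{\lambda_j}{2s}\Big)^{-1/2}\le(41/40)^{-K}e^{Am}.$$

Thus some $K\le Cm$ makes $\int\|g\|(1-w)\,d\nu\le e^{-C_1m}/2$. This proves (A.8), and with it (A.7) in all cases.

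*Step 4: the Laplace kernel.* Return to $X\sim P_X$. Choose a dyadic $\sigma$ with $\sqrt{t/m}\le\sigma<2\sqrt{t/m}$. Restricting (A.1) to $u\in[19/t,21/t]$ and using (A.7) gives

$$\mathrm{KCMD}_\sigma\ge e^{-Cm}/\mathcal N(t).$$

Put $d=m(t)\le m$. If $d\ge1$, then $\int_{\mathbb R^d}e^{-2\|x\|/\sigma}\,dx\le(\sigma\sqrt d)^d\le(2\sqrt t)^d$, and (F2) gives $\kappa_\sigma^2\le e^{Cm}/\mathcal N(t)$. This bound is trivial if $d=0$. Since $\mathcal N(t)\le\mathcal N(s)$, Lemma A.1(i) provides a constant $C_2$ with

$$\sigma\,\mathrm{KCMD}_\sigma\ge e^{-C_2m}\max\Big\{\frac1{\mathcal N(s)},\frac{\kappa_\sigma}{\sqrt{\mathcal N(s)}}\Big\},\qquad e^{-C_2m}\le\sigma\le Cm^{-1/(2A)}.$$

Finally, take $s=Bs_N$ with $B=e^{4(C_2+1)}$. For large $N$, Lemma A.1(iii) and (iv) give

$$m\ge cm_N\ge c'\sqrt{\log N},\qquad\Delta(s)\le C\Delta(s_N),\qquad1\le\mathcal N(s)\le Ne^{-2(C_2+1)m}.$$

These inequalities give (2) and the stated range of $\sigma$. The bound for FMDD follows from Proposition 1. $\square$

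For the bootstrap tests we need an identity. Put $e_i=Y_i-\bar Y$. The rows of $(C_{ij})$ sum to zero and $\sum_ie_i=0$, so

$$(n-3)S_n=\sum_{i\ne j}C_{ij}\langle e_i,e_j\rangle=V_n+\sum_ib_i\|e_i\|^2,\tag{A.10}$$

where $V_n=\|\sum_ie_i\otimes k(\cdot,X_i)\|_{HS}^2$ and $b_i=2c_{i\cdot}-c_{\cdot\cdot}-k(X_i,X_i)$.

**Proof of Theorem 2.** All stochastic orders here are uniform over the alternatives. We have $\sum_i\|e_i\|^2=O_p(n)$. By (F3), both kernels are $O_p(\log n)$ uniformly over pairs of sample points. The last sum in (A.10) is therefore $O_p(n\log n)$.

Also $\sum_{i\ne j}D_{ij}^2\le(\sum_i\|e_i\|^2)^2$. The bootstrap statistic has conditional mean zero and conditional variance

$$2(n-3)^{-2}\sum_{i\ne j}C_{ij}^2D_{ij}^2=O_p(\log^2n).$$

By Chebyshev's inequality, the critical value is $O_p(\log n)$.

Take $\sigma$ from Theorem 1 with $N=n$, and let $V_n^\sigma$ denote $V_n$ for the kernel $k_\sigma$. Chebyshev's inequality for Hilbert-valued means gives

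$$n^{-1}(V_n^\sigma)^{1/2}\ge\mathrm{KCMD}_\sigma^{1/2}-O_p(n^{-1/2}).$$

Hence $\sigma V_n^\sigma\ge ne^{c\sqrt{\log n}}/4$ with probability tending to one.

Now apply Proposition 1 to the empirical law. For the distance kernel it gives $V_n\ge\sigma V_n^\sigma$. For the Laplace kernel it gives $V_n\ge\sigma V_n^\sigma/\hat\sigma$ on the event $\hat\sigma\ge(\log n)^{-c}$, whose probability tends to one. In both cases $S_n/\log n\to\infty$ in probability. $\square$

The negative results for bootstrap tests rest on the following lemma.

**Lemma A.3.** *Suppose that $X$ has all moments. Let $k$ be a fixed bounded characteristic kernel, the distance kernel, or a Gaussian or Laplace kernel with a stable bandwidth. Let $Y=f_n(X)+\varepsilon y_0$, where $\|y_0\|=1$, $\varepsilon\sim N(0,1)$ is independent of $X$, $Ef_n(X)=0$ and $\|f_n\|_\infty\to0$. If*

$$U_n:=\frac1n\sum_{i,j}k(X_i,X_j)\langle f_n(X_i),f_n(X_j)\rangle\xrightarrow{p}0,$$

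*then the power of the wild bootstrap test tends to $\alpha$. For a fixed kernel, the condition holds whenever $n\,\mathrm{KCMD}(Y,X)\to0$.*

**Proof.** A superscript $0$ denotes quantities computed from the responses $\varepsilon_iy_0$. Conditioning on the $X_i$ shows that $V_n^0=O_p(n)$. The sample mean of $f_n$ is $o_p(n^{-1/2})$, and $\|\sum_ik(\cdot,X_i)\|=O_p(n)$. The triangle inequality gives

$$|(V_n/n)^{1/2}-(V_n^0/n)^{1/2}|\le U_n^{1/2}+o_p(1).$$

Moreover, $\sum_ib_i^2=O_p(n)$ and $\sum_i(\|e_i\|^2-\|e_i^0\|^2)^2=o_p(n)$. By (A.10), $S_n-S_n^0=o_p(1)$.

By Jensen's inequality, $\mathcal U$-centering is bounded in the entrywise $\ell^4$ norm, uniformly in $n$. Thus $\sum C_{ij}^4=O_p(n^2)$ and $\sum(D_{ij}-D_{ij}^0)^4=o_p(n^2)$. By the Cauchy–Schwarz inequality, the conditional variance of $S_n^*-S_n^{*0}$ is $o_p(1)$.

So $S_n$ and $S_n^*$ have the null limit recalled in Section 3.1. Its distribution function is continuous and strictly increasing on its support, and the power tends to $\alpha$. The last assertion follows from $U_n\ge0$ and $EU_n=(n-1)\mathrm{KCMD}(Y,X)+o(1)$. $\square$

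**Proof of Theorem 3.** We use random signs on localized functions, as is usual in minimax testing (Ingster and Suslina, 2003). Let $m=m_N$ and $s=s_N$, let $u$ denote the first $m$ coordinates of $x$, and let $\theta>0$ be a small constant. We construct functions $\psi_l$ and a number $\delta$ with $\delta^\gamma\asymp\rho(N)$ that have three properties.

(a) For every sign sequence $\eta$, the map $f_\eta=\sum_l\eta_l\psi_l$ is $\gamma$-Hölder with constant one.

(b) $\|f_\eta(x)\|^2=\sum_l\|\psi_l(x)\|^2\le\delta^{2\gamma}/4$, and $E\|f_\eta(X)\|^2\ge\delta^{2\gamma}/8$.

(c) Say that $x$ and $x'$ *collide* if some $\psi_l$ is nonzero at both. Each $x$ collides with $X$ with probability at most $e^{-m}/N$.

*The case $q<\infty$.* We use the ball partition of Charikar et al. (1998). Put $R=\theta\sqrt{ms}$ and $\delta=R/(8m)$. Choose a ball $B_0\subset\mathbb R^m$ of design probability at least $0.9$. Draw $z_1,z_2,\ldots$ independently and uniformly from its $2R$-neighborhood, and define the cells

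$$\mathcal C_l=B(z_l,R)\setminus\bigcup_{l'<l}B(z_{l'},R).$$

For $u\in B_0$, the ball $B(u,\delta)$ lies in one cell if the first center falling in $B(u,R+\delta)$ falls in $B(u,R-\delta)$. This has probability $\{(R-\delta)/(R+\delta)\}^m\ge3/4$. By Fubini's theorem, we can fix centers for which the set of such $u$ has design probability at least $1/2$. With a unit vector $y_0\in\mathcal Y$, set

$$\psi_l(x)=\tfrac12\delta^{\gamma-1}\min\{\delta,\operatorname{dist}(u,\mathcal C_l^c)\}\,y_0.$$

A collision requires $\|u-u'\|\le2R$.

*The case $q=\infty$.* Put $\delta=\theta\sqrt s$ and $\chi(t)=\cos(\pi t/2)\mathbf 1(|t|<1)$. With orthonormal vectors $y_l$, $l\in\mathbb Z^m$, set

$$\psi_l(x)=\tfrac12\delta^\gamma\prod_{j\le m}\chi(u_j/\delta-l_j)\,y_l.$$

The curve $t\mapsto(\chi(t-l))_{l\in\mathbb Z}$ lies on the unit sphere of $\ell^2$ and has speed $\pi/2$. The tensor product of $m$ such curves has orthogonal partial derivatives, so it is $(\pi/2)$-Lipschitz on $\mathbb R^m$. A collision requires $\|u-u'\|_\infty\le2\delta$.

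In both cases (b) holds and $\|f_\eta(x)-f_\eta(x')\|\le\min(\delta^{\gamma-1}\|x-x'\|,\delta^\gamma)$, which gives (a). The points $u'$ that can collide with a given $u$ occupy volume at most $(C\theta\sqrt s)^m$. By (F2), their probability is at most $A(C\theta)^m/N$. This gives (c) for small $\theta$.

Now let the signs be independent and uniform, and put $\mu_\eta=Ef_\eta(X)$. By (b) and (c),

$$E_\eta\|\mu_\eta\|^2=E\sum_l\langle\psi_l(X),\psi_l(X')\rangle\le\delta^{2\gamma}e^{-m}/N.\tag{A.11}$$

Hence $f_\eta-\mu_\eta$ has $L^2(P_X)$ norm at least $\delta^\gamma/4$ with probability tending to one.

(i) Take $N=n^2$. In one experiment, draw $\eta$ once and observe $Y_i=f_\eta(X_i)$. In another, draw a fresh $\eta$ for each observation. The second experiment is an i.i.d. sample from a law in $\mathcal P_0$. Given a design with no colliding pair, the responses have the same law in both. A collision occurs with probability at most $e^{-m}\to0$, so the total variation distance between the experiments tends to zero. The first is a mixture of laws that belong to $\mathcal P(c\rho(n^2))$ with probability tending to one. This proves (i).

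(ii) Take $N=n$. Since $|k(x,x')|\le\{k(x,x)+k(x',x')\}/2$, properties (b) and (c) give

$$E_\eta E\{k(X,X')\langle f_\eta(X),f_\eta(X')\rangle\}\le\delta^{2\gamma}Ek(X,X)\,e^{-m}/n.$$

By (A.11), centering $f_\eta$ preserves this bound up to a constant. Markov's inequality then provides an $\eta$ for which $f_n=f_\eta-\mu_\eta$ has norm at least $\delta^\gamma/4$ and KCMD of order $o(1/n)$. Lemma A.3 completes the proof. $\square$

**Proof of Theorem 4.** Under $H_0$, the numerator of $T_\sigma$ equals $\sum_{i\ne j}C_{ij}\langle Y_i-\mu,Y_j-\mu\rangle$. Given the design, it has mean zero and variance at most $2\sum_{i\ne j}C_{ij}^2$. Chebyshev's inequality and a union bound give the level.

For the power, take $\sigma$ from Theorem 1 with $N=n^2$. It belongs to the grid, and $\Theta=\mathrm{KCMD}_\sigma$ satisfies

$$\Theta\ge e^{c\sqrt{\log n}}\max(n^{-2},\kappa_\sigma/n).\tag{A.12}$$

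The statistic $S_n/n$ is a U-statistic with mean $\Theta$, whose kernel is the symmetrization of $k_\sigma(X_1,X_2)\langle Y_1-Y_4,Y_2-Y_3\rangle$ (Lai et al., 2021, equations (5) and (6)). Let $\mathcal K$ be the integral operator of $k_\sigma$ on $L^2(P_X)$, applied to each coordinate of $f$. The conditional mean of the U-statistic kernel given one observation $(x,y)$ is

$$\tfrac12\{\Theta+\langle y-\mu,\mathcal Kf(x)-E\mathcal Kf(X)\rangle\}.$$

We have $\|\mathcal Kf\|_\infty\le C$ and $\|\mathcal Kf\|_2^2\le\|\mathcal K\|_{op}\Theta\le\kappa_\sigma\Theta$.

Put $\bar v(x)=E(\|Y-\mu\|^2\mid X=x)+E\|Y-\mu\|^2\le C(1+\|x\|^2)$. By (F3), $E[\bar v(X)\mathbf 1\{\bar v(X)>L\}]\le n^{-6}$ for $L=C\log^2n$. The variance of the conditional mean above is therefore at most $L\kappa_\sigma\Theta+Cn^{-6}$. The second moment of the U-statistic kernel is at most

$$E\{k_\sigma^2(X,X')\bar v(X)\bar v(X')\}\le L^2\kappa_\sigma^2+Cn^{-6}.$$

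Hoeffding's variance formula (Serfling, 1980, Section 5.2) and (A.12) give

$$\mathrm{var}(S_n/n)\le C\Big(\frac{L\kappa_\sigma\Theta}n+\frac{L^2\kappa_\sigma^2}{n^2}+n^{-7}\Big)=o(\Theta^2).$$

Also $E\sum C_{ij}^2\le n^2\kappa_\sigma^2$, because $\mathcal U$-centering is an orthogonal projection. With probability tending to one uniformly over the alternatives, the numerator of $T_\sigma$ is thus at least $n^2\Theta/4$ and its denominator is at most $n\kappa_\sigma\log n$. By (A.12), $T_\sigma$ then exceeds $\tau_n$ for large $n$. $\square$

Corollary 1 follows from Theorems 2, 3 and 4.

**Proof of Theorem 5.** Center $X$, and let $x_1$ be its leading principal coordinate. Take

$$f_n(x)=\tfrac12\omega^{-\gamma}\sin(\omega x_1)\,y_0,\qquad\omega=B\sqrt{\log n}.$$

This function is centered, is $\gamma$-Hölder with constant one, and has $L^2$ norm of order $(\log n)^{-\gamma/2}$. Put $z_0=1/\sigma_0$. For complex $z$ with $|z-z_0|\le z_0/2$, let $U_n(z)$ be the quantity in Lemma A.3 for the kernel $e^{-z\|x-x'\|^2}$.

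We claim that $\|E\{e^{-z\|x-X\|^2}f_n(X)\}\|\le e^{-c\omega^2}$, uniformly in $x$ and $z$. The coordinates other than the first are independent of it and contribute a factor of modulus at most one. In the first coordinate, write the sine in terms of $e^{\pm i\omega x_1'}$ and shift the contour of integration by $\pm iy$. The oscillating factor then has modulus $e^{-\omega y}$. The modulus of the normal density grows by $e^{y^2/(2\lambda_1)}$, and the kernel has modulus at most $\exp(|z|^2y^2/\operatorname{Re}z)$. Taking $y$ to be a small multiple of $\omega$ proves the claim. Choose $B$ so that $e^{-c\omega^2}\le n^{-3}$.

Expand $n^2E|U_n(z)|^2$ as a sum over four indices. A term in which some index occurs exactly once has modulus at most $n^{-3}$, by the claim. There are $O(n^2)$ other terms, each of modulus at most $\|f_n\|_\infty^4$. Thus $E|U_n(z)|^2\to0$ uniformly on the disc. Since $U_n$ is analytic, the mean value inequality gives

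$$\sup_{|z-z_0|\le z_0/4}|U_n(z)|\xrightarrow{p}0.$$

Hence $U_n(1/\hat\sigma)\to0$ in probability, and Lemma A.3 applies. $\square$

**Proof of Theorem 6.** Let $d=\lceil B\log n\rceil$, $M=\lceil d^{1+1/\beta}\rceil$ and $\omega=2\log d$. Define

$$F(\theta)=i\,e^{-d\operatorname{sech}(\theta/2)}\{e^{-(\theta-\omega)^2}-e^{-(\theta+\omega)^2}\},\qquad v(x)=\frac1{2\pi}\int F(\theta)e^{-i\theta x}\,d\theta.$$

The function $v$ is real and odd. On the strip $|\operatorname{Im}\theta|\le1$, $F$ is analytic and $\operatorname{Re}\operatorname{sech}(\theta/2)>0$. Shifting the contour gives $|v(x)|\le Ce^{-|x|}$ and $|v'(x)|\le C\omega e^{-|x|}$. Since $|F|\ge c$ on $[\omega-1,\omega+1]$, Plancherel's theorem gives $\int v^2\ge c$.

Thus $\psi(x)=2e^{|x|}v(x)$ is odd, bounded by $C$ and $C\omega$-Lipschitz. It satisfies $E\psi^2(\xi_1)\ge c$ and $E\{\psi(\xi_1)e^{i\theta\xi_1}\}=F(\theta)$. With orthonormal $y_j\in\mathcal Y$ and $\delta=M^{(1-\beta)/2}/\omega$, put

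$$f_n(x)=c\,\delta^\gamma M^{-1/2}\sum_{M<j\le2M}\psi(j^{\beta/2}x_j)\,y_j.$$

For small $c$, this map is $\delta^{\gamma-1}$-Lipschitz and bounded by $\delta^\gamma/2$, so it is $\gamma$-Hölder with constant one. It is centered, and its $L^2$ norm has order $\delta^\gamma\asymp\bar\rho(n)/(\log\log n)^\gamma$.

Let $G(u)=E\{\langle f_n(X),f_n(X')\rangle e^{-u\|X-X'\|^2/2}\}$. By independence, the contribution of each $j$ factors over the coordinates.

If $u\ge d^\beta$, each of the first $d$ coordinates contributes a factor of at most $Ee^{-(\xi_1-\xi_2)^2/2}<1$.

If $u<d^\beta$, then $uj^{-\beta}\le1/d$ for $j>M$. We have $|F|\le2$ on $\mathbb R$ and $|F|\le2e^{-d/2}$ on $[-1,1]$. With $Z\sim N(0,1)$, coordinate $j$ therefore contributes

$$E|F(\sqrt{uj^{-\beta}}\,Z)|^2\le Ce^{-d/2}.$$

In both cases $G(u)\le Ce^{-cd}\le n^{-6}$ for large $B$. Since $f_n$ is centered, also $G(u)\le Cu$. Letting $\sigma\to\infty$ in (A.1) and using Proposition 1,

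$$\mathrm{FMDD}=\frac1{\sqrt{2\pi}}\int_0^\infty G(u)u^{-3/2}\,du\le Cn^{-3},$$

and the same order bounds $\mathrm{KCMD}_{2\sigma_0}$. So $U_n\to0$ in probability for the distance kernel and for $k_{2\sigma_0}$. On the event $\hat\sigma\le2\sigma_0$, (A.1) gives $k_{\hat\sigma}\preceq(2\sigma_0/\hat\sigma)k_{2\sigma_0}$, so the same holds for $k_{\hat\sigma}$. Lemma A.3 completes the proof. $\square$

## References

Adcock, B., Griebel, M., Maier, G., 2024. Learning Lipschitz operators with respect to Gaussian measures with near-optimal sample complexity. arXiv:2410.23440.

Adcock, B., Maier, G., Parhi, R., 2025. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Albert, M., Laurent, B., Marrel, A., Meynaoui, A., 2022. Adaptive test of independence based on HSIC measures. Ann. Stat. 50, 858–879.

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

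Balasubramanian, K., Li, T., Yuan, M., 2021. On the optimality of kernel-embedding based goodness-of-fit tests. J. Mach. Learn. Res. 22.

Bizeul, P., Klartag, B., 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239–252.

Charikar, M., Chekuri, C., Goel, A., Guha, S., Plotkin, S., 1998. Approximating a finite metric by a small number of tree metrics. In: Proc. 39th IEEE FOCS, pp. 379–388.

Delsol, L., Ferraty, F., Vieu, P., 2011. Structural test in regression on functional variables. J. Multivar. Anal. 102, 422–447.

Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis. Springer.

Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint, arXiv:2612.44755.

Guerre, E., Lavergne, P., 2002. Optimal minimax rates for nonparametric specification testing in regression models. Econom. Theory 18, 1139–1171.

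Hagrass, O., Sriperumbudur, B.K., 2026. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.

Hilgert, N., Mas, A., Verzelen, N., 2013. Minimax adaptive tests for the functional linear model. Ann. Stat. 41, 838–869.

Horowitz, J.L., Spokoiny, V.G., 2001. An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. Econometrica 69, 599–631.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

Klartag, B., Lehec, J., 2025. Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. 35.

Klartag, B., Putterman, E., 2023. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math. 32, 939–967. arXiv:2107.09496.

Lai, T., Zhang, Z., Wang, Y., 2021. A kernel-based measure for conditional mean dependence. Comput. Stat. Data Anal. 160, 107246.

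Lee, C.E., Zhang, X., Shao, X., 2020. Testing conditional mean independence for functional data. Biometrika 107, 331–346.

Lei, J., 2014. Adaptive global testing for functional linear models. J. Am. Stat. Assoc. 109, 624–634.

Li, T., Yuan, M., 2024. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. J. Mach. Learn. Res. 25.

Liu, Y., 2026. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Mas, A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. Electron. J. Stat. 6, 1745–1778.

Meister, A., 2016. Optimal classification and nonparametric regression for functional data. Bernoulli 22, 1729–1744.

Patilea, V., Sánchez-Sellero, C., Saumard, M., 2016. Testing the predictor effect on a functional response. J. Am. Stat. Assoc. 111, 1684–1695.

Schoenberg, I.J., 1938. Metric spaces and completely monotone functions. Ann. Math. 39, 811–841.

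Serfling, R.J., 1980. Approximation Theorems of Mathematical Statistics. Wiley.

Shao, X., Zhang, J., 2014. Martingale difference correlation and its use in high-dimensional variable screening. J. Am. Stat. Assoc. 109, 1302–1318.

Székely, G.J., Rizzo, M.L., 2014. Partial distance correlation with methods for dissimilarities. Ann. Stat. 42, 2382–2412.
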